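# EXACT BOUNDS ON THE SET OF DESTABILIZING PERTURBATIONS IN LEXICOGRAPHIC COMBINATORIAL MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

In many discrete models of routing, assignment and network design, a solution is judged by its worst element under several criteria ranked by importance. The data of such models are seldom exact, so one needs to know how the optimal solutions react to small errors. Qualitative stability theory gives conditions under which no small error is harmful. Quantitative theory measures the distance to the nearest harmful error, called the stability radius.

For the lexicographic problem with minimax criteria, Emelichev and Gurevsky [1, 2] characterized five types of stability. Related conditions appear in [3, 4], and stability radii of minimax problems are studied in [5–7]. When a condition of [1] fails, one learns that a harmful perturbation exists, but not whether a random error is likely to be harmful. The radius cannot answer this question, since it is zero for every unstable problem. The probabilistic results of [8, 9] concern a different question, the robustness of a scalar linear problem after noise has been added.

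For linear criteria the answer is easy. An unstable problem has a nonoptimal solution $t$ that minimizes the first criterion. This solution becomes the only optimum whenever the small errors in that criterion are negative on $t$ and positive elsewhere. So, on a ground set of $m$ elements, at least a share $2^{-m}$ of small perturbations is harmful, whatever the number of criteria. We know of no earlier estimate of this kind for minimax criteria.

In this paper we determine how far "there is a harmful perturbation" in the theorems of [1] can be strengthened, for $n\ge2$ minimax criteria and $m\ge3$ elements.

- The destabilizing perturbations of an unstable problem can form a set of measure zero. For every system of feasible solutions that admits instability, we find the largest possible codimension of this set (Theorem 1). It is $0$ for spanning trees and undirected paths and $(n-2)(\lceil q/2\rceil-1)$ for $q\times q$ assignments. Its maximum over all systems is $(n-2)(m-3)$.
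- We find the least positive share of destabilizing perturbations exactly (Theorem 2). For fixed $n$ it is $\lambda_n^{-m}$ up to a polynomial factor, where $\lambda_2=2$, $\lambda_3=2.618\ldots$ and $\lambda_n\sim n/\ln n$.
- No noise that is independent across criteria detects instability at a better exponential rate in the worst case. Noise common to all criteria attains $2^{-m}$ (Theorem 3).
- A failure of any of the other three types of stability always shows on a share of order at least $m^{-n}$, and we give the exact bounds (Theorem 4).

We follow the notation of [1], omitting the superscript $n$ on sets. Let $N_m=\{1,\dots,m\}$, and let $T$ be a system of at least two nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ put

$$f_i(t,A)=\max_{j\in t}a_{ij},\qquad N_i(t)=\{j\in t: a_{ij}=f_i(t,A)\},$$

$$L_0(A)=T,\qquad L_i(A)=\operatorname{Arg\,min}\{f_i(t,A):t\in L_{i-1}(A)\},\quad i\in N_n.$$

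The problem $Z^n(A)$ is to find the lexicographic set $L(A)=L_n(A)$. The value of $f_i$ on $L_i(A)$ is denoted by $f_i^*$.

Let $\Xi(\varepsilon)$ be the set of matrices $B=[b_{ij}]\in\mathbf R^{n\times m}$ with all $|b_{ij}|<\varepsilon$. The problem is *stable*, *strongly stable*, *quasi-stable* or *unalterable* if, for some $\varepsilon>0$ and all $B\in\Xi(\varepsilon)$, the set $L(A+B)$ respectively is contained in, meets, contains or equals $L(A)$. It is *strongly quasi-stable* if, for some $\varepsilon>0$, one trajectory belongs to all these sets.

For any matrix $B$, put $\beta_i(t)=\max\{b_{ij}:j\in N_i(t)\}$ and associate with $t$ the vector

$$\big(f_1(t,A),\ \beta_1(t),\ \dots,\ f_n(t,A),\ \beta_n(t)\big).\tag{1}$$

We say that $t$ *beats* $t'$ if its vector is lexicographically smaller. Let $L(A,B)$ be the set of unbeaten trajectories. Clearly $L(A,B)\subseteq L_1(A)$. If $2\varepsilon$ does not exceed any positive difference of two entries of $A$, then $L(A+B)=L(A,B)$ for all $B\in\Xi(\varepsilon)$.

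All members of $L(A,B)$ have the same values $f_i(t,A)$. Hence $L(A,B)$ either lies in $L(A)$ or is disjoint from it. Define the *destabilizing set*

$$D(A)=\{B\in\mathbf R^{n\times m}: L(A,B)\cap L(A)=\varnothing\}.$$

Stability and strong stability both mean that $D(A)=\varnothing$, in agreement with Theorem 1 of [1].

Membership of $B$ in $D(A)$ depends only on the order of the entries, including ties, in each row. Thus $D(A)$ is a finite union of relatively open polyhedral cones. When it is nonempty,

$$\operatorname{codim}D(A)=\min_{B\in D(A)}\ \sum_{i=1}^n\big(m-|\{b_{i1},\dots,b_{im}\}|\big).$$

The *share* of a set of matrices of this kind is the fraction of the volume of $\Xi(\varepsilon)$ that it occupies. Equivalently, it is the probability of the set when the rows receive independent uniformly random strict orders. Let $\pi(A)$ be the share of $D(A)$. An unstable problem has $\pi(A)>0$ exactly when $\operatorname{codim}D(A)=0$.

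For example, let $T=\{\{1,2,3\},\{1,4\},\{2,4\}\}$, and let $A$ have the rows $(1,1,0,0)$, $(1,1,1,1)$, $(0,0,1,0)$. Then $D(A)$ is given by $b_{11}=b_{12}$ and $b_{24}>\max\{b_{21},b_{22},b_{23}\}$. This problem is unstable, yet $\pi(A)=0$.

To describe this effect in general we use two standard notions, blocking sets [10] and minors [11]. Let $Y\subseteq S\subseteq N_m$, where $S$ contains a trajectory and $Y$ contains none. The *minor* $H=T(S,Y)$ consists of the inclusion-minimal sets among $t\setminus Y$, where $t\in T$ and $t\subseteq S$. Two facts follow from the definition.

- Every trajectory $t\subseteq S$ has a *reduction*, that is, a trajectory $t'\subseteq S$ with $t'\setminus Y\in H$ and $t'\setminus Y\subseteq t$.
- If $E\cap Y=\varnothing$, then the members of $H$ disjoint from $E$, if there are any, form the minor $T(S\setminus E,Y)$.

A *cut* of $H$ is an inclusion-minimal set meeting all members of $H$. We say that a cut $X$ is *locked* by an element $z$ if $z$ belongs to some member of $H$ and every member containing $z$ contains $X$. Let $\kappa(T)$ be the largest size of a locked cut in a minor of $T$. A minor with one member shows that $\kappa(T)\ge1$.

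By minimality of a cut $X$, every $j\in X$ has a member $h_j\in H$ with $h_j\cap X=\{j\}$. Consequently,

$$\text{if } X \text{ is locked by } z \text{ and } |X|\ge2,\ \text{ then } z\notin h_j \text{ for all } j\in X,\ \text{ and so } z\notin X.\tag{2}$$

If $T$ has only one inclusion-minimal trajectory, then this trajectory is always optimal and every problem on $T$ is stable. The first theorem covers all other systems.

**Theorem 1.** *Let $n\ge2$, and let $T$ have at least two inclusion-minimal trajectories. Then unstable problems $Z^n(A)$ on $T$ exist, and the largest value of $\operatorname{codim}D(A)$ among them is*

$$(n-2)(\kappa(T)-1).$$

*In particular, instability implies $\pi(A)>0$ for all $A\in\mathbf R^{n\times m}$ if and only if $n=2$ or $\kappa(T)=1$.*

**Proof.** *Upper bound.* Let $Z^n(A)$ be unstable. A problem with one criterion is always stable. So there is $p$ with $1\le p\le n-1$ such that the first $p$ criteria form a stable problem and the first $p+1$ do not. Put

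$$S=\{j: a_{ij}\le f_i^*\text{ for all } i\le p\},\qquad C_i=\{j\in S:a_{ij}=f_i^*\}\quad(i\le p),$$

$$R=\{j\in S:a_{p+1,j}>f^*_{p+1}\},\qquad Y=S\setminus(R\cup C_1\cup\dots\cup C_p).$$

The set $L_p(A)$ consists of the trajectories contained in $S$, and $L_{p+1}(A)$ consists of those contained in $S\setminus R$. For a trajectory $t\subseteq S$ and $i\le p$ we have $N_i(t)=t\cap C_i\ne\varnothing$. Therefore the minor $H_0=T(S,Y)$ is defined, and each of its members meets each $C_i$.

We claim that some member of $H_0$ meets $R$. Take a destabilizing perturbation of the first $p+1$ criteria, and a trajectory $t$ that is optimal for these perturbed criteria. Then $t\notin L_{p+1}(A)$, while $t\subseteq S$ by stability of the first $p$ criteria. A reduction $t'$ of $t$ satisfies $N_i(t')\subseteq N_i(t)$ for $i\le p$. If $t'$ missed $R$, it would beat $t$ in the first $p+1$ criteria. This proves the claim. Fix $z\in R$ belonging to a member of $H_0$.

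We construct minors $H_0\supseteq H_1\supseteq\dots\supseteq H_p$, each having a member that contains $z$. Given $H_{i-1}$, let $Q_i$ be a smallest set of the form $h\cap C_i$ with $z\in h\in H_{i-1}$, and put

$$H_i=\{h\in H_{i-1}: h\cap C_i\subseteq Q_i\}.$$

Every member of $H_i$ that contains $z$ contains $Q_i$. The set $Q_i$ meets all members of $H_i$, so it contains a cut $X_i$ of $H_i$. This cut is locked by $z$, and hence $|X_i|\le\kappa(T)$.

Choose $B$ as follows.

- For $i<p$, row $i$ is zero on $X_i$, has distinct negative entries on $Q_i\setminus X_i$, and has distinct positive entries elsewhere.
- Row $p$ has distinct negative entries on $Q_p$ and distinct positive entries elsewhere.
- Each later row has distinct entries.

Take $h\in H_p$ containing $z$, and a trajectory $t\subseteq S$ with $t\setminus Y=h$. Then $N_i(t)=Q_i$ for all $i\le p$. Thus $\beta_i(t)=0$ for $i<p$, and $\beta_p(t)<0$.

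Let $t'\in L(A)$, and choose $h'\in H_0$ with $h'\subseteq t'$. Since $h'$ misses $R$ and $Y$, it lies in $C_1\cup\dots\cup C_p$. If $h'$ belonged to $H_p$, we would have $h'\subseteq Q_1\cup\dots\cup Q_p\subseteq h$ and $z\in h\setminus h'$. This contradicts the minimality of $h$.

So there is a first index $r\le p$ with $h'\notin H_r$. For $i<r$ the set $h'$ meets $X_i$, whence $\beta_i(t')\ge0=\beta_i(t)$. It also meets $C_r\setminus Q_r$, whence $\beta_r(t')>0\ge\beta_r(t)$. Therefore $t$ beats $t'$. It follows that $B\in D(A)$, and

$$\operatorname{codim}D(A)\le\sum_{i<p}(|X_i|-1)\le(n-2)(\kappa(T)-1).$$

*Attainment.* Take two minimal trajectories $t,t'$ and an element $z\in t\setminus t'$. Let row $n$ of $A$ be the indicator of $\{z\}$, and let the other rows be zero. If the first row of $B$ is the indicator of $N_m\setminus t$, then $L(A,B)=\{t\}$, although $t\notin L(A)$. So unstable problems exist, which settles the case $\kappa(T)=1$.

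Now let $X$ be a cut of $H=T(S,Y)$ locked by $z$, with $|X|=\kappa(T)\ge2$. Define $A$ as follows.

- Rows $1,\dots,n-2$ equal $1$ on $X$, $0$ on $S\setminus X$, and $2$ outside $S$.
- Row $n-1$ equals $1$ on $S\setminus Y$, $0$ on $Y$, and $2$ outside $S$.
- Row $n$ is the indicator of $\{z\}$.

Every trajectory in $S$ meets $X\subseteq S\setminus Y$. So $L_1(A)=\dots=L_{n-1}(A)$ is the set of trajectories in $S$. By (2), some of them avoid $z$, and these form $L(A)$.

Take a trajectory $t\subseteq S$ with $z\in t\setminus Y\in H$. By minimality of $t\setminus Y$, every member of $L(A)$ has an element outside $t\cup Y$. So $t$ beats all of them when row $n-1$ of $B$ is the indicator of $N_m\setminus t$ and the other rows are zero. Thus the problem is unstable.

Suppose next that some row $i\le n-2$ of a matrix $B$ is not constant on $X$, and take the first such row. All trajectories in $S$ agree in the coordinates of (1) that precede $\beta_i$. The members $h_j$ show that the least value of $\beta_i$ on these trajectories is $\min_{j\in X}b_{ij}$. Hence no $t\in L(A,B)$ contains $X$.

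A reduction $t'$ of such a $t$ does not contain $X$ either, so it avoids $z$. Also $N_l(t')\subseteq N_l(t)$ for $l<n$. If $z\in t$, then $t'$ beats $t$, which is impossible. So $t\in L(A)$ and $B\notin D(A)$.

Thus the first $n-2$ rows of every matrix in $D(A)$ are constant on $X$, and $\operatorname{codim}D(A)\ge(n-2)(|X|-1)$. ∎

The number $\kappa(T)$ can be found exactly for several classical systems. Below, a path system consists of the edge sets of the simple paths from a fixed vertex $u$ to a fixed vertex $v\ne u$.

**Proposition.**

*(i) $\kappa(T)=1$ for the bases of a matroid, in particular for spanning trees, and for the path system of an undirected multigraph.*

*(ii) $\kappa(T)=\lfloor q/2\rfloor$ for the path system of the complete digraph on $q\ge3$ vertices.*

*(iii) $\kappa(T)=\lceil q/2\rceil$ for $q\times q$ assignments, $q\ge2$.*

*(iv) The maximum of $\kappa(T)$ over all systems on $N_m$, $m\ge3$, is $m-2$.*

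**Proof.** (i) In both cases $T(S,Y)$ is a system of the same kind, obtained by deleting the elements outside $S$ and contracting $Y$. Suppose that it has a cut $X$ locked by $z$, with $|X|\ge2$. By (2), $z\notin X$.

In a matroid, $\{z\}$ is independent and extends to a base inside $h_j\cup\{z\}$, where $j\in X$. This base does not contain $X$, a contradiction.

In a graph, let $G_u$ and $G_v$ be the components of $u$ and $v$ after $X$ is removed. The paths $h_j$ show that every edge of $X$ joins $G_u$ to $G_v$. Take a $u$–$v$ path $P$ through $z$. By symmetry we may assume that $z$ lies in $G_u$. Let $P'$ be the maximal subpath of $P$ that lies in $G_u$ and contains $z$.

Go from $u$ to $P'$ by a shortest path in $G_u$, possibly of length zero. Then follow $P'$ through $z$ to its end. This end differs from $u$, so it is incident with an edge of $X$. Cross that edge and continue to $v$ inside $G_v$. The resulting simple path contains $z$ and only one edge of $X$, a contradiction.

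(ii) A cut $X$ of $T(S,Y)$ is a minimal set meeting all paths in $S$. So it consists of the arcs of $S$ that leave the set of vertices reachable from $u$ in $S\setminus X$. A locked cut also lies on one simple path. Its arcs therefore have pairwise disjoint ends, and $2|X|\le q$.

For the converse we may assume that $k=\lfloor q/2\rfloor\ge2$. Take a path $P=u_1v_1u_2v_2\dots u_kv_k$ with $u_1=u$ and $v_k=v$. Let $S$ consist of the arcs of $P$, the arcs $u_1u_k$ and $v_1v_k$, and the arcs $u_ku_j$ and $v_jv_1$ for $1<j<k$.

The set $X=\{u_jv_j:j\in N_k\}$ meets every path in $S$. The paths $u_1v_1v_k$, $u_1u_kv_k$ and $u_1u_ku_jv_jv_1v_k$ for $1<j<k$ show that it is a cut of $T(S,\varnothing)$.

A path through $z=v_1u_2$ cannot use $v_1v_k$, so it ends with $u_kv_k$. It therefore cannot begin with $u_1u_k$, and must begin with $u_1v_1u_2$. Since it cannot return to $v_1$, it equals $P$. Hence $z$ locks $X$.

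(iii) Let $X$ be a locked cut of $T(S,Y)$. The set of cells $S\setminus X$ contains no assignment. By the Frobenius–König theorem, it misses a rectangle $I\times J$ with $|I|+|J|=q+1$. Every assignment meets this rectangle, so $X\subseteq I\times J$ by minimality. Since $X$ is part of an assignment, $|X|\le\min\{|I|,|J|\}\le\lceil q/2\rceil$.

For the converse we may assume that $q\ge3$. Take the arc set $S$ from (ii) on $q+1$ vertices. Index the rows by the vertices other than $v$, and the columns by the vertices other than $u$. Regard arcs as cells, and let $Y$ consist of the cells $(w,w)$.

An assignment in $S\cup Y$ is a $u$–$v$ path together with disjoint cycles and loops. Every path extends to an assignment by loops alone. Thus $T(S\cup Y,Y)$ is the path system of $S$, which has a locked cut of size $\lfloor(q+1)/2\rfloor$.

(iv) Let $z$ lock $X$, with $|X|\ge2$. By (2), $z\notin X$. A member $h_j$ is not contained in any member through $z$, so it has an element outside $X\cup\{z\}$. Thus $|X|\le m-2$. In the system $\{N_{m-1}\}\cup\{\{j,m\}:j\in N_{m-2}\}$, the cut $N_{m-2}$ is locked by $m-1$. ∎

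Theorem 1 and the Proposition give the codimensions announced above. We now turn to problems with $\pi(A)>0$. For $n\ge2$ and $m\ge3$, put

$$\Phi_n(m)=\max\ k^{\,n-2}\prod_{i=1}^{n-1}\binom{k+c_i}{k},\tag{3}$$

where the maximum is over integers $2\le k\le m-1$ and $c_i\ge0$ with $k+c_1+\dots+c_{n-1}=m$. Let $x$ be the root of $x=(1-x)^{n-1}$ in $(0,1)$, and put $\lambda_n=1/x$. Then $\lambda_2=2$ and $\lambda_3=(3+\sqrt5)/2$. As $n\to\infty$ we have $\lambda_n\ln\lambda_n\sim n$, so $\lambda_n\sim n/\ln n$.

The following lemma refines the necessary condition for instability in [1]. We combine it with the counting of random orders familiar from Lubell's proof of Sperner's theorem [12].

**Lemma.** *Let $B\in D(A)$ and $t\in L(A,B)$, and let $p$ be the largest index with $t\in L_p(A)$. For $i\le p$, let $G_i$ be the set of elements $j\notin t$ for which $i$ is the first index with $a_{ij}=f_i^*$. Then $1\le p\le n-1$, and for every $t'\in L(A)$ there is $s\le p$ such that*

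$$N_s(t')\cap G_s\ne\varnothing\qquad\text{and}\qquad\beta_i(t')=\beta_i(t)\ \text{ for all } i<s.$$

**Proof.** The bounds on $p$ follow from $t\in L_1(A)\setminus L(A)$. The trajectory $t$ beats $t'$, although their values $f_1,\dots,f_p$ agree and $f_{p+1}(t',A)<f_{p+1}(t,A)$. So there is $r\le p$ with $\beta_r(t')>\beta_r(t)$ and $\beta_i(t')=\beta_i(t)$ for $i<r$. Then $N_r(t')$ has an element outside $t$. This element lies in $G_s$ for some $s\le r$, and hence also in $N_s(t')$. ∎

**Theorem 2.** *Let $n\ge2$ and $m\ge3$. The least positive value of $\pi(A)$, over all systems $T$ on $N_m$ and all $A\in\mathbf R^{n\times m}$, is exactly $1/\Phi_n(m)$. It is attained by a $0$–$1$ matrix on the path system of a series-parallel multigraph. Moreover, $\Phi_2(m)=\binom m{\lfloor m/2\rfloor}$, and for every fixed $n$*

$$\Phi_n(m)=\Theta\big(m^{(n-3)/2}\lambda_n^m\big).$$

**Proof.** *Lower bound.* If $\pi(A)>0$, then some $B\in D(A)$ has distinct entries in each row. Take $t$, $p$ and $G_i$ from the Lemma, and let $j_i\in N_i(t)$ be the element at which $\beta_i(t)$ is attained. Since the entries are distinct, the equalities in the Lemma imply $j_i\in N_i(t')$ for $i<s$.

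Consider any matrix $B'$ with the following two properties.

(a) For each $i\le p$, all entries of row $i$ on $G_i$ exceed all its entries on $N_i(t)$.

(b) For each $i<p$, the largest entry of row $i$ on $N_i(t)$ is at $j_i$.

Let $t'\in L(A)$, with $s$ given by the Lemma. Under $B'$, property (b) gives $\beta_i(t')\ge\beta_i(t)$ for $i<s$, and property (a) gives $\beta_s(t')>\beta_s(t)$. So $t$ beats $t'$, and $B'\in D(A)$.

Put $k_i=|N_i(t)|$ and $c_i=|G_i|$. Computing the probability of (a) and (b) for independent random orders, we obtain

$$\frac1{\pi(A)}\le\prod_{i<p}k_i\cdot\prod_{i\le p}\binom{k_i+c_i}{k_i}.$$

Here $k_i\le k=|t|$ and $1\le\sum c_i\le m-k$. The right side is nondecreasing in each $k_i$ and $c_i$. So it is at most a product of the form (3) with $1\le k\le m-1$ and $\sum c_i=m-k$.

If $k=1$, replace $k$ by $2$ and decrease a largest $c_i=c$ by one. The factor $c+1$ is replaced by $2^{n-2}\binom{c+1}2$, and the other factors do not decrease. Since $\sum c_i=m-1\ge2$ before the change, we have $c\ge2$ or $n\ge3$. So the product does not decrease. In all cases $1/\pi(A)\le\Phi_n(m)$.

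*Attainment.* Take $k,c_1,\dots,c_{n-1}$ attaining (3), ordered so that $c_{n-1}\ge1$. Put $K=N_k$, and split $N_m\setminus K$ into sets $G_i$ of sizes $c_i$. Let

$$T=\{K\}\cup\{\{1,g\}:g\in N_m\setminus K\}.$$

This is a path system: edge $1$ is followed by a parallel connection of the edges $g$ and the path with edges $2,\dots,k$. For $i<n$, let row $i$ of $A$ be the indicator of $K\cup G_i$. Let row $n$ be the indicator of $\{k\}$. Then $L(A)=T\setminus\{K\}$, so $B\in D(A)$ exactly when $K$ beats every pair $\{1,g\}$.

Let $g\in G_s$. The pair $\{1,g\}$ is strictly better than $K$ in criterion $n$, and is no worse in any perturbed criterion $i\ne s$. Hence $K$ beats it exactly when

$$b_{i1}=\max_{j\in K}b_{ij}\ \text{ for all } i<s,\qquad b_{sg}>\max_{j\in K}b_{sj}.$$

Since $G_{n-1}\ne\varnothing$, the first condition is imposed on all rows $i\le n-2$. The probability that all these conditions hold is $1/\Phi_n(m)$.

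*Asymptotics.* The formula for $n=2$ follows directly from (3). In general, the equation $x=(1-x)^{n-1}$ gives

$$\prod_{i=1}^{n-1}\binom{k+c_i}{k}=\lambda_n^m\prod_{i=1}^{n-1}\left[\binom{k+c_i}{k}x^{c_i}(1-x)^k\right].\tag{4}$$

Each bracket is a binomial probability. For fixed $n$ it is $O((k+c_i)^{-1/2})$ by Stirling's formula. For $n\ge3$, every product in (3) is therefore $O(k^{(n-3)/2}\lambda_n^m)$, which gives the upper estimate.

For the lower estimate, choose $k$ and the $c_i$ within $O(1)$ of the real solution of $c_i=x(k+c_i)$, $k+\sum c_i=m$. Then $k=\Theta(m)$, and each bracket is $\Theta(m^{-1/2})$. ∎

Theorems 1 and 2 limit what can be learned by solving randomly perturbed copies of a problem. One might hope to do better with another distribution of errors, possibly one with atoms. The next theorem gives the best exponential rate both with and without independence of the criteria.

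**Theorem 3.** *Let $n\ge2$ and $m\ge3$, and let $B$ be a random $n\times m$ matrix.*

*(i) If the entries of $B$ are independent, equal to $1$ with probability $1/\lambda_n$ and to $0$ otherwise, then $\Pr(B\in D(A))\ge\lambda_n^{-m}$ for every unstable problem. For any distribution with independent rows, some unstable spanning tree problem on a multigraph with $m$ edges has*

$$\Pr(B\in D(A))=O\big(m^{(n-1)/2}\lambda_n^{-m}\big),$$

*where the constant depends only on $n$.*

*(ii) If all rows of $B$ equal one uniformly random $0$–$1$ vector, then $\Pr(B\in D(A))\ge2^{-m}$ for every unstable problem. For any distribution at all, some unstable spanning tree problem on a multigraph with $m$ edges has $\Pr(B\in D(A))\le1/\binom m{\lfloor m/2\rfloor}$.*

**Proof.** For an unstable problem, fix $t$, $p$ and $G_i$ as in the Lemma, and put $k=|t|$. Suppose that for each $i\le p$, row $i$ of a $0$–$1$ matrix is $0$ on $t$ and $1$ on $G_i$. By the Lemma, $t$ then beats every member of $L(A)$. In (i) this event has probability at least $(1-x)^{k(n-1)}x^{m-k}=x^m$. In (ii) it occurs when the common row is the indicator of $N_m\setminus t$. This proves both lower bounds.

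For the upper bounds, take $k$ and $c_i$ admissible in (3). Take a path with edge set $K$, where $|K|=k$. Add $m-k$ edges parallel to one edge $z\in K$, and split them into sets $G_i$ of sizes $c_i$. For $i<n$, let row $i$ of $A$ be the indicator of $K\cup G_i$. Let row $n$ be the indicator of $\{z\}$.

All spanning trees except $K$ are optimal. The problem is unstable, since raising all entries outside $K$ makes $K$ optimal. For $g\in G_i$, the tree $(K\setminus\{z\})\cup\{g\}$ can be worse than $K$ only in the perturbed criterion $i$. Hence $B\in D(A)$ implies each of the events

$$E_i:\qquad b_{ig}>\max_{j\in K}b_{ij}\ \text{ for all } g\in G_i\qquad(i<n).$$

Number the edges by a uniformly random permutation of $N_m$. For a fixed row and a fixed set $K\cup G_i$, at most one of the $\binom{k+c_i}k$ choices of $K$ satisfies $E_i$. So the quantity $y_i=\binom{k+c_i}k\Pr(E_i)$ has average at most $1$ over the numberings.

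Some numbering therefore has $\sum y_i\le n-1$, and then $\prod y_i\le1$ by the inequality of arithmetic and geometric means. If the rows are independent, this gives

$$\Pr(B\in D(A))\le\prod_{i=1}^{n-1}\binom{k+c_i}k^{-1}.$$

Now (i) follows from (4), with $k$ and $c_i$ chosen as at the end of the previous proof. For (ii), take $k=\lceil m/2\rceil$ and $c_1=m-k$, and use $E_1$ alone, which requires no independence. ∎

The uniform distribution on $\Xi(\varepsilon)$ has independent rows. So Theorems 1–3 and the Proposition imply

**Corollary.** *Let $n\ge2$ be fixed. Every unstable spanning tree problem on a multigraph with $m\ge3$ edges has $\pi(A)\ge1/\Phi_n(m)$, and this bound is attained up to a factor polynomial in $m$. For undirected paths the same bound holds and is attained exactly.*

It remains to treat the other three types of stability. Put

$$V(A)=\{t'\in L(A): N_i(t')\subseteq N_i(t)\text{ for all } i\in N_n,\ t\in L_i(A)\}.$$

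Theorems 2 and 3 of [1] state that quasi-stability is equivalent to $V(A)=L(A)$, and strong quasi-stability to $V(A)\ne\varnothing$. Since $L(A,B)$ lies in $L(A)$ whenever it meets $L(A)$, quasi-stability coincides with unalterability.

**Theorem 4.** *Let $n\ge2$ and $m\ge3$.*

*(i) If $Z^n(A)$ is not quasi-stable, or equivalently not unalterable, then the share of matrices $B$ with $L(A)\not\subseteq L(A,B)$ is at least $1/\big(m(m-1)^{n-2}\big)$.*

*(ii) If $Z^n(A)$ is not strongly quasi-stable, then for each $t'\in L(A)$ the share of matrices $B$ with $t'\notin L(A,B)$ is at least $1/\big(m(m-1)^{n-1}\big)$.*

*Both bounds are attained.*

**Proof.** For $t'\in L(A)\setminus V(A)$, let $r$ be the least index for which there are $t\in L_r(A)$ and $j\in N_r(t')\setminus N_r(t)$. Then $j\notin t$, so $|t|\le m-1$. For $i<r$ we have $N_i(t')\subseteq N_i(t)$, so $\beta_i(t')=\beta_i(t)$ with probability at least $1/(m-1)$. Also $b_{rj}>\beta_r(t)$ with probability at least $1/m$. Hence $t$ beats $t'$ with probability at least $1/\big(m(m-1)^{r-1}\big)$. This proves (ii).

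For (i), choose $t'$ with the least $r$. If $r<n$, we are done. If $r=n$, then $t\in L(A)$, and the choice of $t'$ gives $N_i(t)=N_i(t')$ for all $i<n$. The probability is then at least $1/m$.

For attainment in (ii), let $T=\{t,t'\}$ with $t=N_{m-1}$ and $t'=\{1,m\}$. Let the first $n-1$ rows of $A$ be the indicator of $t$, and let the last row consist of ones. Then $L(A)=T$ and $V(A)=\varnothing$. The trajectory $t'$ is beaten exactly when $b_{i1}=\max_{j\in t}b_{ij}$ for all $i<n$ and $b_{nm}>\max_{j\in t}b_{nj}$. This gives equality in (ii).

For (i), use the same construction with $n-1$ rows, and append the indicator of $\{2\}$ as row $n$. Then $L(A)=\{t'\}$, and $t'$ is beaten with probability exactly $1/\big(m(m-1)^{n-2}\big)$. ∎

**Literature**

1. V. Emelichev, E. Gurevsky. Postoptimal analysis of lexicographic combinatorial minimax problems. Belarusian State University, Minsk.
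2. E.E. Gurevskii, V.A. Emelichev. On five types of stability of the lexicographic variant of the combinatorial bottleneck problem // Discrete Mathematics and Applications. 2009. V. 19. N 4. PP. 337–348.
3. V.A. Emelichev, E. Gurevsky. On stability kernel of a multicriteria combinatorial minimax problem. (In Russian) // Diskretnyi Analiz i Issledovanie Operatsii. 2008. V. 15. N 5. PP. 6–19.
4. V.A. Emelichev, O.V. Karelkina, K.G. Kuzmin. Qualitative stability analysis of multicriteria combinatorial minimin problems // Control and Cybernetics. 2012. V. 41. N 1.
5. Yu.N. Sotskov, V.K. Leontev, E.N. Gordeev. Some concepts of stability analysis in combinatorial optimization // Discrete Applied Mathematics. 1995. V. 58. N 2. PP. 169–190.
6. N. Chakravarti, A.P.M. Wagelmans. Calculation of stability radii for combinatorial optimization problems // Operations Research Letters. 1998. V. 23. PP. 1–7.
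7. V.A. Emelichev, A.V. Karpuk, K.G. Kuzmin. On quasistability of the lexicographic minimax combinatorial problem with decomposing variables. (In Russian) // Diskretnyi Analiz i Issledovanie Operatsii. 2010. V. 17. N 3. PP. 32–45.
8. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization // SIAM Journal on Computing. 2006. V. 35. N 4. PP. 855–881.
9. M.P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes // arXiv:2611.01584. 2026.
10. J. Edmonds, D.R. Fulkerson. Bottleneck extrema // Journal of Combinatorial Theory. 1970. V. 8. PP. 299–306.
11. P.D. Seymour. The forbidden minors of binary clutters // Journal of the London Mathematical Society (2). 1976. V. 12. PP. 356–360.
12. D. Lubell. A short proof of Sperner's lemma // Journal of Combinatorial Theory. 1966. V. 1. P. 299.
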